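# A short proof of the scale expansion in principal geodesic analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

As manifold-valued data contract to their mean, the directions found by principal geodesic analysis (PGA) approach those of principal component analysis (PCA) in the tangent space. Lazar and Lin found the next term of this approximation in spheres, positive definite matrices and special orthogonal groups. This paper gives a short proof of their result. After a small shift of the tangent data, each PGA direction satisfies the normal equations of PCA exactly, and the expansion can be read off from these equations. The proof needs no induction, Lagrange multipliers, implicit function theorem or computations in particular spaces. It holds in every symmetric space, does not require unique projections, and leads to one curvature formula for all of the directions.

## 1. Introduction

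Principal component analysis (PCA) fits nested linear subspaces to data by least squares. Its normal equations say that the coordinates of the data along different principal directions are uncorrelated.

*Principal geodesic analysis* (PGA), as in [3], replaces the subspaces by their images under the Riemannian exponential map at the intrinsic mean. It is commonly approximated by PCA in the tangent space, and the error of this approximation was studied experimentally in [9]. In [10] exact solutions were computed by differentiating the projection operator with the implicit function theorem. In spaces of constant curvature, [11] obtains an eigenvalue problem by changing the cost function.

Lazar and Lin [7] multiplied the tangent data by a parameter $\epsilon$ and expanded the PGA directions up to an error $O(\epsilon^4)$. Their proof, the only one we know of, is an induction on the directions. At the $k$th stage, series for the direction and for $k$ Lagrange multipliers are substituted into the optimality conditions, and coefficients are matched. The existence of these series is taken for granted, and one step is referred to computations in the three spaces they consider.

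In this paper we recover the normal equations of PCA instead. Tilting one PGA direction towards a later one shows that slightly shifted data are uncorrelated along the two. The PGA basis therefore almost diagonalizes the covariance operator, with known off-diagonal entries. One identity of linear algebra then gives all of the directions at once. We never differentiate a minimizer, and the existence of the expansion is part of the conclusion.

The statement, the scaling parameter and the use of the geodesic symmetry to remove odd powers are due to [7]. Moving trial points along with a subspace, rather than projecting again, is the familiar envelope argument of [1] and of separable least squares [4]. Our last step is a form of the classical first-order perturbation of eigenvectors, surveyed in [5]. The proof does not rely on results from these papers.

*1.1. Outline*

Section 2 fixes the setting. Section 3 states and proves the proposition and then expresses its coefficients through curvature. Sections 4 and 5, which the proof does not use, evaluate the coefficients in the spaces of [7]. Section 6 discusses the scope of the argument.

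## 2. Notations and Definitions

Let $M$ be a Riemannian symmetric space of dimension $K$ with distance $\mathrm d$, and fix $\mu\in M$. Inner products and norms are those of $\mathrm T_\mu M$, and $\mathrm{Exp}$ is the exponential map at $\mu$. By definition there is an isometry $\phi$ which fixes $\mu$ and has differential $-\mathrm{Id}$ there, so that
$$\phi(\mathrm{Exp}\,x)=\mathrm{Exp}(-x).\tag{1}$$

Let $\rho\in(0,\infty]$ be the injectivity radius at $\mu$. Then $\mathrm d(\mu,\mathrm{Exp}\,x)=\|x\|$ for $\|x\|<\rho$. In the sphere $S^n_r$, the positive definite matrices $P(n)$ and the group $SO(n)$, with the metrics of [7], we have $\rho=\pi r$, $\infty$ and $\pi$, respectively. The ball $\|x\|<\rho$ is the domain given to $\mathrm{Exp}$ in [7, Sections 4.1, 5.1 and 6.1]. Remark 3.2 treats the unrestricted map.

**Definition 1.** For a subspace $W\subset \mathrm T_\mu M$ let
$$H(W)=\{\mathrm{Exp}\,x;\ x\in W,\ \|x\|<\rho\}.$$
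A *projection* of $p\in M$ to $H(W)$ is any point of $H(W)$ nearest to $p$.

**Definition 2.** Fix $q_1,\dots,q_N\in \mathrm T_\mu M$. For small $\epsilon\ne0$ put $p_{i,\epsilon}=\mathrm{Exp}(\epsilon q_i)$ and
$$F(W,\epsilon)=\frac1N\sum_{i=1}^N \mathrm d\{p_{i,\epsilon},H(W)\}^2 .$$
An orthonormal basis $v_1(\epsilon),\dots,v_K(\epsilon)$ is a set of *PGA directions* if each $v_k(\epsilon)$ minimizes
$$f_k(v,\epsilon)=F\big(\mathrm{span}\{v_1(\epsilon),\dots,v_{k-1}(\epsilon),v\},\epsilon\big)$$
among the unit vectors $v$ orthogonal to $v_1(\epsilon),\dots,v_{k-1}(\epsilon)$.

In PGA the point $\mu$ is the intrinsic mean of the data, but we will not need this. By (1), $\phi$ preserves every $H(W)$ and sends $p_{i,\epsilon}$ to $p_{i,-\epsilon}$. Thus
$$F(W,-\epsilon)=F(W,\epsilon),\tag{2}$$
and $\epsilon$ and $-\epsilon$ pose the same minimization problems. Ties may be broken arbitrarily, with the same choice made at $\epsilon$ and $-\epsilon$.

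**Definition 3.** The *covariance operator* is the symmetric operator
$$\mathrm Lv=\frac2N\sum_{i=1}^N\langle q_i,v\rangle q_i .$$

As in [7], its eigenvalues $\beta_1>\dots>\beta_K$ are assumed distinct. Let $u_1,\dots,u_K$ be corresponding orthonormal eigenvectors. The sign of a PGA direction is immaterial, and we choose it so that $\langle v_k(\epsilon),u_k\rangle\ge0$.

## 3. Expansion of PGA directions

Let $G(q,x)=\mathrm d(\mathrm{Exp}\,q,\mathrm{Exp}\,x)^2$. This function is smooth near $(0,0)$, since squared distance is smooth near the diagonal [2, Chapter 3]. Its Taylor expansion begins with $\|q-x\|^2$, since the metric in normal coordinates is Euclidean at the origin. By (1) we have $G(-q,-x)=G(q,x)$, so there are no terms of odd degree.

Let $Q(q,x)$ be the term of degree four, whose form the proof does not need. Put $h_\epsilon(q,x)=G(\epsilon q,\epsilon x)/\epsilon^2$ and write $\nabla$ for the gradient in $x$. Taylor's theorem for $G$ and for $\nabla G$ gives, uniformly for bounded $q$ and $x$,
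$$\begin{aligned}h_\epsilon(q,x)&=\|q-x\|^2+\epsilon^2Q(q,x)+O(\epsilon^4),\\ \nabla h_\epsilon(q,x)&=2(x-q)+\epsilon^2\nabla Q(q,x)+O(\epsilon^4).\end{aligned}\tag{3}$$

The following is the proposition of [7, Section 3], stated for any symmetric space and without the hypothesis of unique projections.

**Proposition.** For each $k$ the function $f_k(v,\epsilon)$ is even in $\epsilon$ and, uniformly in $v$,
$$f_k(v,\epsilon)=f_{k,2}(v)\epsilon^2+f_{k,4}(v)\epsilon^4+O(\epsilon^6).\tag{4}$$
Here, with $Pq=\sum_{m<k}\langle q,v_m(\epsilon)\rangle v_m(\epsilon)+\langle q,v\rangle v$,
$$f_{k,2}(v)=\frac1N\sum_{i=1}^N\|q_i-Pq_i\|^2,\qquad f_{k,4}(v)=\frac1N\sum_{i=1}^NQ(q_i,Pq_i).\tag{5}$$
Obtain $g_{k,4}$ from $f_{k,4}$ by replacing $v_m(\epsilon)$ with $u_m$ for $m<k$. Let $C=(c_{k,j})$ be the skew-symmetric matrix given, for $j>k$, by
$$c_{k,j}=\frac{\alpha_{k,j}}{\beta_j-\beta_k},\qquad \alpha_{k,j}=d_{u_k}g_{k,4}(u_j).$$
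Then, for $k=1,\dots,K$,
$$v_k(\epsilon)=u_k+\Big(\sum_{j=1}^Kc_{k,j}u_j\Big)\epsilon^2+O(\epsilon^4).\tag{6}$$

PROOF. Evenness follows from (2). Below, $|\epsilon|$ is small, $v_k$ stands for $v_k(\epsilon)$, and implied constants depend only on $M$, $\mu$ and the $q_i$.

*Step 1. Shifting the data.* Let $W\subset\mathrm T_\mu M$ be any subspace, with orthogonal projection $P$. By the triangle inequality, a point more than $2\|\epsilon q_i\|$ from $\mu$ is farther from $p_{i,\epsilon}$ than $\mu\in H(W)$ is. By compactness, $p_{i,\epsilon}$ therefore has a projection $\mathrm{Exp}(\epsilon x_i)$ with $x_i\in W$ and $\|x_i\|\le2\|q_i\|$. Choose one, and define the *shifted data*
$$y_i=x_i-\tfrac12\nabla h_\epsilon(q_i,x_i).$$
As $x_i$ is a local minimizer of $h_\epsilon(q_i,\cdot)$ on $W$, this gradient is orthogonal to $W$. Thus $x_i=Py_i$.

By (3), $y_i=q_i+O(\epsilon^2)$, and hence $x_i=Pq_i+O(\epsilon^2)$. Using this in (3) gives
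$$y_i=q_i-\tfrac12\epsilon^2\,\nabla Q(q_i,Pq_i)+O(\epsilon^4).\tag{7}$$
Also $\|q_i-x_i\|^2=\|q_i-Pq_i\|^2+O(\epsilon^4)$ by the Pythagorean theorem. So, uniformly in $W$,
$$F(W,\epsilon)=\frac{\epsilon^2}N\sum_i h_\epsilon(q_i,x_i)=\frac{\epsilon^2}N\sum_i\|q_i-Pq_i\|^2+\frac{\epsilon^4}N\sum_iQ(q_i,Pq_i)+O(\epsilon^6).\tag{8}$$
This proves (4) and (5).

*Step 2. The normal equations.* Fix $k<j$, let $W_t=\mathrm{span}\{v_1,\dots,v_{k-1},v_k+tv_j\}$, and apply Step 1 to $W_0$. The vector $x_i+t\langle x_i,v_k\rangle v_j$ lies in $W_t$. For small $t$, this fact and the minimality of $v_k$ give
$$\frac{\epsilon^2}N\sum_ih_\epsilon\big(q_i,\;x_i+t\langle x_i,v_k\rangle v_j\big)\ \ge\ F(W_t,\epsilon)\ \ge\ F(W_0,\epsilon),$$
with equality at $t=0$. The left side thus has derivative zero at $t=0$, that is, $\sum_i\langle x_i,v_k\rangle\langle x_i-y_i,v_j\rangle=0$. Since $x_i=Py_i$, this reads
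$$\sum_{i=1}^N\langle y_i,v_k\rangle\langle y_i,v_j\rangle=0.\tag{9}$$
Multiplying by $2/N$ and substituting (7), we obtain
$$\langle \mathrm Lv_k,v_j\rangle=\epsilon^2a_{k,j}(v_1,\dots,v_K)+O(\epsilon^4),\tag{10}$$
where $a_{k,j}$ is the polynomial
$$a_{k,j}(v_1,\dots,v_K)=\frac1N\sum_i\Big\langle\nabla Q\Big(q_i,\sum_{m\le k}\langle q_i,v_m\rangle v_m\Big),\ \langle q_i,v_j\rangle v_k+\langle q_i,v_k\rangle v_j\Big\rangle .$$
The derivative of $v\mapsto\langle q,v\rangle v$ at $u_k$ in the direction $u_j$ is $\langle q,u_j\rangle u_k+\langle q,u_k\rangle u_j$. So the chain rule in (5) shows that
$$a_{k,j}(u_1,\dots,u_K)=\alpha_{k,j}.\tag{11}$$

*Step 3. Reading off the directions.* Let $\delta=\max_k\|v_k-u_k\|$. We first show that $\delta\to0$. For $k<j$ we have $f_k(v_k,\epsilon)\le f_k(v_j,\epsilon)$, and $f_{k,2}(v)$ equals $-\frac12\langle \mathrm Lv,v\rangle$ plus a term independent of $v$. Hence (4) gives
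$$\langle \mathrm Lv_k,v_k\rangle\ge\langle \mathrm Lv_j,v_j\rangle-O(\epsilon^2).$$
By this and (10), any limit point of $(v_1,\dots,v_K)$ as $\epsilon\to0$ is an orthonormal eigenbasis of $\mathrm L$ with eigenvalues in descending order. With our signs the only such basis is $(u_1,\dots,u_K)$. The set of orthonormal bases is compact, so $\delta\to0$.

For $k<j$, (10) and (11) give
$$\langle \mathrm Lv_k,v_j\rangle=(\beta_j-\beta_k)c_{k,j}\,\epsilon^2+O(\epsilon^2\delta+\epsilon^4).$$
Neither side changes when $k$ and $j$ are exchanged, so this holds for all $j\ne k$. As $(\mathrm L-\beta_k)u_k=0$ and $v_k\perp v_j$, we also have the identity
$$(\beta_j-\beta_k)\langle v_k,u_j\rangle=\langle \mathrm Lv_k,v_j\rangle-\big\langle(\mathrm L-\beta_k)(v_k-u_k),\,v_j-u_j\big\rangle .$$
The last term is $O(\delta^2)$, and $2\epsilon^2\delta\le\delta^2+\epsilon^4$. Therefore
$$\langle v_k-u_k,u_j\rangle=c_{k,j}\,\epsilon^2+O(\delta^2+\epsilon^4).\tag{12}$$
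This holds for $j=k$ too, because $c_{k,k}=0$ and $\langle v_k-u_k,u_k\rangle=-\frac12\|v_k-u_k\|^2$. Thus $\delta=O(\epsilon^2+\delta^2)$, and $\delta\to0$ forces $\delta=O(\epsilon^2)$. The error in (12) is then $O(\epsilon^4)$, which is (6). ∎

**Remark 3.1.** Since (8) holds for every fixed $W$, the functions (5) are the Taylor coefficients of the objective with the earlier directions treated as parameters, as in [7]. In [7, Eq. (5)] the leading coefficient is written with $\langle q_i,u_m\rangle^2$ in place of $\langle q_i,v_m\rangle^2$ for $m<k$. This does not affect (4), because
$$\langle \mathrm Lv_m,v_m\rangle-\beta_m=\langle(\mathrm L-\beta_m)(v_m-u_m),v_m-u_m\rangle=O(\epsilon^4).$$

**Remark 3.2.** No case of [7] is lost through the condition $\|x\|<\rho$ in Definition 1. In $P(n)$ it is no restriction. In $S^n_r$, $SO(2)$ and $SO(3)$, removing it adds only points at distance $\rho$ from $\mu$, and these are not projections when $\epsilon$ is small.

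In $SO(n)$ with $n\ge4$, removing it makes the hypothesis of [7] on projections fail. Take $\mu=\mathrm I$. A data point $p\neq \mathrm I$ lies in a torus of dimension at least two and has countably many logarithms in its Lie algebra. Uncountably many lines $W$ in that algebra have $\mathrm{Exp}(W)$ dense in the torus. For one of them $p$ is in the closure of $\mathrm{Exp}(W)$ but not in $\mathrm{Exp}(W)$, so $p$ has no projection.

*3.1. The coefficients in terms of curvature*

A description of the dependence on curvature in general symmetric spaces is noted as unavailable in [7, Remark 3.1]. It follows from (11) once $Q$ is known. Let $\mathrm R$ be the Riemann curvature tensor at $\mu$, with the sign for which $\mathrm R(q,x,x,q)$ is the sectional curvature of an orthonormal pair $q,x$. We use the classical expansion, valid in any Riemannian manifold (see [8, Section 3.3]),
$$G(q,x)=\|q-x\|^2-\tfrac13\mathrm R(q,x,x,q)+O\{(\|q\|+\|x\|)^5\}.\tag{13}$$

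**Corollary.** Fix $k<j$, and put $\bar q_i=\sum_{m\le k}\langle q_i,u_m\rangle u_m$ and $w_i=\langle q_i,u_j\rangle u_k+\langle q_i,u_k\rangle u_j$. Then
$$\alpha_{k,j}=-\frac2{3N}\sum_{i=1}^N\mathrm R(q_i,\bar q_i,w_i,q_i).\tag{14}$$

PROOF. By (13), $Q(q,x)=-\frac13\mathrm R(q,x,x,q)$. The form $\mathrm R(q,x,w,q)$ is symmetric in $x$ and $w$, so $\langle\nabla Q(q,x),w\rangle=-\frac23\mathrm R(q,x,w,q)$. Now use (11). ∎

## 4. PGA in $S^n_r$

In the sphere of radius $r$,
$$\mathrm R(q,x,w,q)=\big(\|q\|^2\langle x,w\rangle-\langle q,x\rangle\langle q,w\rangle\big)/r^2 .$$
We have $\langle q_i,\bar q_i\rangle=\|\bar q_i\|^2$ and $\langle q_i,w_i\rangle=2\langle\bar q_i,w_i\rangle=2\langle q_i,u_k\rangle\langle q_i,u_j\rangle$. So (14) becomes
$$\alpha_{k,j}=\frac2{3Nr^2}\sum_{i=1}^N\big(2\|\bar q_i\|^2-\|q_i\|^2\big)\langle q_i,u_k\rangle\langle q_i,u_j\rangle .$$
This is [7, Eq. (19)], obtained here without a formula for the projection.

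## 5. PGA in $P(n)$ and $SO(n)$

By homogeneity take $\mu=\mathrm I$. The metric is $\langle x,y\rangle=(s/2)\,\mathrm{tr}(xy)$, where $s=1$ on the symmetric matrices for $P(n)$ and $s=-1$ on the skew-symmetric matrices for $SO(n)$.

In both spaces the tangent vector $x$ generates the isometries $p\mapsto e^{tx/2}pe^{tx/2}$. The curvature formula for symmetric spaces [6, Chapter IV, Theorem 4.2] therefore takes the form $\mathrm R(x,y,z,w)=-\frac14\langle[[x,y],z],w\rangle$. Hence $\mathrm R(q,x,w,q)=(s/8)\,\mathrm{tr}([q,x][q,w])$, and (14) gives, for all $k<j$,
$$\alpha_{k,j}=-\frac s{12N}\sum_{i=1}^N\mathrm{tr}\big([q_i,\bar q_i]\,[q_i,w_i]\big).$$
For $k=1$ and $s=1$, expanding the commutators recovers the trace expression in [7, Eq. (29)], which was found with computer algebra. The curvature form of that equation has $1/6$ where (14) has $2/3$, because [7, Eq. (21)] writes the curvature without the factor $1/4$.

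## 6. Discussion and conclusions

Equations (7) and (9) account for the form of the expansion. At each stage, PGA imposes the normal equations of PCA on data which curvature has shifted by $O(\epsilon^2)$. The shift, which depends on the stage, leaves off-diagonal entries $\alpha_{k,j}\epsilon^2+O(\epsilon^4)$ in the matrix of $\mathrm L$ in the PGA basis. Dividing by the eigenvalue gaps converts these entries into a rotation, and $C$ is skew-symmetric because $\mathrm L$ is symmetric.

The symmetry of $M$ served only to give evenness in $\epsilon$. In an arbitrary complete Riemannian manifold, (13) gives (3) with errors $O(\epsilon^3)$. The same three steps then prove (4) with error $O(\epsilon^5)$ and (6) with error $O(\epsilon^3)$, and the coefficients are still given by (14).
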